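# HOW MANY QUANTILE LEVELS CAN PENALIZED WEIGHTED QUANTILE REGRESSION AFFORD?

Claude

*Autonomous unpublished manuscript*

### Abstract

Penalized weighted quantile regression (PWQR) averages $K$ adaptive Lasso quantile fits, each tuned by its own BIC. Its efficiency guarantee is a limit as $K\to\infty$, while its oracle property is known for fixed $K$. We determine when the two can hold together. The setting is a linear model with a fixed number of bounded random covariates, at least one of them irrelevant, and iid errors with regular tails and a moment of order greater than one. For arbitrary levels and level-dependent penalties, within polynomial limits on both, selection is consistent if and only if an explicit integral of Kolmogorov type tends to zero. For BIC with equally spaced levels, this means $K=o(\log n)$ under Student errors and $K=o(\log n\log\log n)$ under normal errors. When $K$ is of larger order, the probability of selecting the true model tends to zero. We then replace the BIC charge $\log n$ by $c\log\log K/\{\tau(1-\tau)\}$. For equally spaced levels whose number grows at most polynomially, this restores the oracle property for all such errors with a regularly varying sparsity function if and only if $c>1/4$.

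*Key words:* Weighted quantile regression, Bayesian information criterion, Selection consistency, Sparsity function, Integral test.

## 1 Introduction

Averaging quantile regressions over several levels is an inexpensive way to gain efficiency when the error law is unknown (Zhao and Xiao, 2014). Xiong and Tian (2019) weight each fit by the reciprocal of its asymptotic standard deviation. For variable selection they penalize each fit separately, tune it by BIC, and average. Their universal efficiency bounds are obtained as the number of levels $K$ tends to infinity, but their oracle theorem keeps $K$ fixed. The distinction matters, because a covariate enters the average as soon as a single level selects it. Composite quantile regression (Zou and Yuan, 2008) has one slope vector and does not face this problem.

In this study we ask how fast $K$ may grow. Schwarz-type criteria for quantile regression go back to Machado (1993) and Koenker, Ng and Portnoy (1994). Lee, Noh and Park (2014) prove their consistency at a fixed level. Zheng, Peng and He (2015) treat a compact set of levels with a common tuning parameter, and Dai et al. (2020) combine several penalized fits by voting. These three papers allow many covariates. We keep the number of covariates fixed and let the levels approach 0 and 1, as equally spaced levels must. To our knowledge, no necessary and sufficient condition for consistent selection has been given in this regime.

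Two effects govern the answer. First, differences of check losses have scale $\tau(1-\tau)s(\tau)$, where $s$ is the sparsity function (Koenker and Machado, 1999), whereas BIC divides them by the mean check loss. For the usual error laws, the ratio of these two scales diverges in the tails. Second, the fits at neighbouring levels are strongly dependent, so the number of levels overstates the number of opportunities for error. We combine the two effects in one integral test. Its ancestors are Kolmogorov's test for Brownian motion (Erdős, 1942), the theorem of Darling and Erdős (1956), and the entropy bounds for Ornstein–Uhlenbeck maxima of Khoshnevisan, Levin and Méndez-Hernández (2006). The minimal penalty that results is an analogue, across quantile levels, of that of Hannan and Quinn (1979).

Section 2 gives the test and its consequences. Section 3 evaluates the formulas numerically, and Section 4 is a discussion. Conditions and proofs are in the Appendix.

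## 2 Penalized WQR with Many Levels and Its Properties

Consider the model
$$Y_i=x_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n,$$
where $\beta\in\mathbb R^p$ is fixed and any intercept is absorbed in $\varepsilon_i$. Let $A=\{j:\beta_j\ne0\}$, let $N$ be its complement, and assume $q=|N|\ge1$. Write $Q$ for the quantile function of the errors, $s=Q'$, and $\rho_\tau(u)=u\{\tau-1(u<0)\}$. The levels $\tau_1,\dots,\tau_K$ may depend on $n$. Put $\omega_k=\tau_k(1-\tau_k)$.

Let $\tilde\beta_k$ be the unpenalized slope estimate at level $\tau_k$. For each $\lambda\ge0$, take a basic (simplex) solution of
$$\min_{b_0,b}\ \sum_i\rho_{\tau_k}(Y_i-b_0-x_i^Tb)+\lambda\sum_j|b_j|/\tilde\beta_{kj}^2. \tag{1}$$
This is the adaptive Lasso of Zou (2006) with an unpenalized intercept. Among these solutions, let $\hat\beta_k$ minimize
$$n\log\Big\{\sum_i\rho_{\tau_k}(Y_i-b_0-x_i^Tb)\Big\}+P_k\,\#\{j:b_j\neq0\}, \tag{2}$$
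where $P_k\ge 0$ is nonrandom. The BIC of Xiong and Tian has $P_k=\log n$. The PWQR estimate is
$$\hat\beta=\frac{\sum_kw_k\hat\beta_k}{\sum_kw_k},\qquad w_k=\frac1{s(\tau_k)\sqrt{\omega_k}}.$$
The selected model $\hat S$ is the union of the supports $\hat S_k$ of the $\hat\beta_k$. For nonrandom positive weights it is almost surely the support of $\hat\beta$ (Appendix A.6). We call selection *consistent* if $\Pr(\hat S=A)\to1$.

Define
$$R(\tau)=E\rho_\tau\{\varepsilon-Q(\tau)\},\qquad r(\tau)=\frac{\tau(1-\tau)s(\tau)}{2R(\tau)},\qquad h_k=\frac{P_k}{r(\tau_k)}.$$
The number $h_k$ is the charge per variable on the chi-squared scale. With $t_k=\log\{\tau_k/(1-\tau_k)\}$, set
$$H_n(t)=\min_k\,(1+h_k)(1+|t-t_k|),\qquad \mathcal I_n=\int_{-\infty}^\infty H_n(t)^{1/2}e^{-H_n(t)/2}\,dt. \tag{3}$$

Conditions C1–C3 require a bounded random design and a regular sparsity function. Condition C4 limits the levels and the penalties. For equally spaced levels, it allows $K\le n^{1-\delta}$ under normal errors and $K\le n^{\nu/(\nu+2)-\delta}$ under $t_\nu$ errors, for any $\delta>0$.

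**Theorem 1** *Assume C1–C4 (Appendix). With probability tending to one, $A\subset\hat S_k$ for every $k$. There is a constant $C$, depending only on $A$ and the covariance of $x_i$, such that*
$$\frac{\mathcal I_n}{C+\mathcal I_n}-o(1)\ \le\ \Pr(\hat S\not\subset A)\ \le\ C\,\mathcal I_n+o(1).$$
*In particular, selection is consistent if and only if $\mathcal I_n\to0$, and $\Pr(\hat S=A)\to0$ if $\mathcal I_n\to\infty$.*

The test involves neither the correlations of the covariates nor the number of irrelevant ones. The penalties need not vary monotonically or smoothly with the level.

### 2.1 BIC with equally spaced levels

From now on, unless stated otherwise, $\tau_k=k/(K+1)$. We say that the errors have *tail indices* $\gamma_0,\gamma_1$ if $s(u)$ and $s(1-u)$ are regularly varying as $u\downarrow0$, with exponents $-1-\gamma_0$ and $-1-\gamma_1$. Normal and Laplace errors have indices 0, and $t_\nu$ errors have indices $1/\nu$. Put $a_i=1+\min(\gamma_i,0)$.

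**Theorem 2** *Assume C1–C2 and tail indices in $(-1,1)$. Let $P_k=\log n$, let $K=K_n$ be arbitrary, and put*
$$\theta_n=\max\{r(\tau_1),r(\tau_K)\}/\log n.$$

*(a) Selection is consistent if and only if $\theta_n\to0$.*

*(b) If $\theta_n\to\infty$, then $\Pr(\hat S=A)\to0$.*

*(c) Suppose that $q=1$, $K\to\infty$, $\log n/r(\tau_1)\to c_0$ and $\log n/r(\tau_K)\to c_1$, where $c_0,c_1\in(0,\infty]$. Then*
$$\Pr(\hat S=A)\to\prod_{i=0}^1\Pr\big(T_k^2\le c_i\,k^{1+a_i}\text{ for all }k\ge1\big),$$
*where $T_k$ is a random walk with standard normal steps.*

Table 1 lists the thresholds. Its last row follows directly from Theorem 1.

Table 1: Number of levels for which BIC selects consistently.

| Error distribution | $r$ at distance $u\to0$ from the worse end | Consistency |
|---|---|---|
| $t_\nu$, $\nu>1$ | $\sim(\nu-1)/(2\nu^2u)$ | iff $K=o(\log n)$ |
| Normal | $\sim1/\{4u\log(1/u)\}$ | iff $K=o(\log n\log\log n)$ |
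| Laplace, $\chi^2_3$ | $\sim1/\{2u\log(1/u)\}$ | iff $K=o(\log n\log\log n)$ |
| Beta$(m,m)$, $m>1$ | $\asymp u^{-(m-1)/m}$ | iff $K=o\{(\log n)^{m/(m-1)}\}$ |
| Uniform | $=1$ | for every $K\le n^{1-\delta}$ |

The failure is not caused by a shortage of tail observations. At the threshold for $t_\nu$ errors, about $n/\log n$ observations lie beyond the most extreme level, and every fit is asymptotically normal. Nor is it caused by the number of fits alone, as the uniform law shows.

### 2.2 The smallest universal correction

The criterion can be repaired without estimating the sparsity function.

**Theorem 3** *Assume C1–C4.*

*(a) For arbitrary levels and any $c>0$, the penalty $P_k=c\log n/\omega_k$ gives consistent selection.*

*(b) Let the levels be equally spaced, $K\to\infty$, and $P_k=c\log\log K/\omega_k$. If $c>1/4$, selection is consistent for every error law with tail indices less than 1. If $0\le c\le1/4$ and the errors are $t_2$, then $\Pr(\hat S=A)\to0$.*

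The $t_2$ law is least favourable for a simple reason. In a tail with index $\gamma\in(0,1)$, the product $\tau(1-\tau)r(\tau)$ tends to $\gamma(1-\gamma)/2$, which is largest at $\gamma=1/2$. The choice $c=1/4$ in part (a) agrees with BIC at the median.

### 2.3 Estimation

When BIC fails, the damage is confined to the selected model. Let $\bar w=K^{-1}\sum_kw_k$ and $\Sigma=\mathrm{Cov}(x_i)$.

**Theorem 4** *Assume C1–C4, with equally spaced levels and $K\to\infty$. Use BIC or either penalty of Theorem 3 with $c>0$. Then*
$$\sqrt n\,\bar w\,(\hat\beta_A-\beta_A)\xrightarrow{D}N\Big(0,\ \frac{\pi^2-8}{4}\,\Sigma_{AA}^{-1}\Big),\qquad \sqrt n\,\bar w\,\hat\beta_N\xrightarrow{P}0.$$
*The same holds for estimated weights with $\max_k|\hat w_k/w_k-1|\xrightarrow{P}0$.*

The covariance is that of the WQR oracle with infinitely many levels. Under the conditions of Theorems 3 and 4, the corrected criteria therefore attain it together with exact sparsity.

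## 3 Numerical Illustration

For normal errors, $r(\tau)=\tau(1-\tau)/[2\phi^2\{\Phi^{-1}(\tau)\}]$. Table 2 evaluates the BIC charge $h_1$ at the lowest level. With one irrelevant covariate, $\Pr(\chi_1^2>h_1)$ is the Gaussian approximation to the chance that this level alone admits it. The entries come from the formula and are not simulations.

Table 2: BIC at the lowest level under normal errors.

| $K$ | $r(\tau_1)$ | $h_1$ at $n=200$ | $\Pr(\chi^2_1>h_1)$ | $n$ needed for 1% |
|---|---|---|---|---|
| 1 | 0.79 | 6.75 | 0.009 | $1.8\times10^2$ |
| 5 | 1.11 | 4.76 | 0.029 | $1.6\times10^3$ |
| 9 | 1.46 | 3.63 | 0.057 | $1.6\times10^4$ |
| 19 | 2.23 | 2.37 | 0.12 | $2.7\times10^6$ |
| 99 | 6.97 | 0.76 | 0.38 | $1.2\times10^{20}$ |

Xiong and Tian report better selection frequencies at $n=200$ than this table suggests. Their penalized objective is displayed without an intercept, and the values of $\lambda$ searched are not specified, so the figures are not directly comparable.

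## 4 Discussion

Under normal or Student errors, separately tuned BIC supports only about logarithmically many levels. Dividing the charge by $\tau(1-\tau)$ raises this to polynomially many, and Theorem 3 identifies the smallest constant that works in all regularly varying tails with index below one. The fixed-$K$ oracle theorem of Xiong and Tian is not contradicted. Our results do not cover a growing number of covariates, errors without a mean, or levels of order $1/n$.

## Appendix

### A.1 Conditions

**C1.** The $x_i$ are iid and bounded, with nonsingular covariance $\Sigma$. They are independent of the iid errors.

**C2.** $Q$ has a positive derivative $s$ on $(0,1)$, and $\log s(\tau)$ is a Lipschitz function of $\log\{\tau/(1-\tau)\}$.

**C3.** For some $b<2$ and all $0<u\le\tau\le1/2$, we have $s(u)\le C(\tau/u)^bs(\tau)$ and $s(1-u)\le C(\tau/u)^bs(1-\tau)$.

**C4.** For some $\delta\in(0,1)$ and all large $n$, we have $K\le n$ and, for every $k$,
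$$n\omega_k\ge n^\delta\{1+Q(\tau_k)^2\},\qquad P_k\le n^{\delta/4}/\omega_k.$$

Condition C3 implies $E|\varepsilon|<\infty$. By Potter's bounds, it follows from C2 and tail indices less than 1.

Since the intercept is free, we assume $Ex_i=0$. Positive constants $c,C$ may change from line to line. The index $k$ is dropped when one level is considered.

Integration by parts gives
$$R(\tau)=(1-\tau)\int_0^\tau us(u)\,du+\tau\int_\tau^1(1-u)s(u)\,du. \tag{4}$$
Let $\tau\le1/2$; the other case is symmetric. By C2 and C3, the first term is of exact order $\tau^2s(\tau)$. The second term is $\tau E\{\varepsilon-Q(\tau)\}_+$. Also, by C2,
$$\tau s(\tau)\le C\{Q(3\tau/2)-Q(\tau)\}\le C\{1+|Q(\tau)|\}.$$
Thus, with $\sigma=s(\tau)\sqrt{\omega/n}$, C4 gives
$$r\le C/\omega,\qquad \sigma\le Cn^{-\delta/2},\qquad \frac r\sigma=\frac{\sqrt{n\omega}}{2R}\ge \frac{cn^{\delta/2}}{\omega}. \tag{5}$$

### A.2 A uniform expansion

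Put $z_i=(1,x_i^T)^T$, $D=\mathrm{diag}(1,\Sigma)$, $e_i=\varepsilon_i-Q(\tau)$ and $\kappa=\omega s(\tau)/2$. Parametrize a fit by $(b_0,b)=(Q(\tau),\beta)+\sigma v$, and define
$$L=\sum_i\rho_\tau(e_i),\qquad \ell(v)=\kappa^{-1}\Big\{\sum_i\rho_\tau(e_i-\sigma z_i^Tv)-L\Big\},$$
$$Z=(n\omega)^{-1/2}\sum_iz_i\{\tau-1(e_i<0)\},\qquad \mathcal Q(v)=v^TDv-2v^TZ.$$
Let $M=n^{\delta/12}$. Let $W$ be a centred stationary Ornstein–Uhlenbeck process with covariance $\Sigma e^{-|t-t'|/2}$.

**Lemma 1** *There is $\eta>0$ such that, on a suitable probability space and with probability tending to one, the following hold at all levels simultaneously.*

*(a) $|Z|\le C\sqrt{\log n}$ and $\sup_{|v|\le M}|\ell(v)-\mathcal Q(v)|\le n^{-\eta}$.*

*(b) $|L/(nR)-1|\le n^{-\eta}$.*

*(c) The slope block of $Z$ at level $k$ is within $n^{-\eta}$ of $W(t_k)$.*

*Proof.* (a) The bound on $Z$ follows from Bernstein's inequality and $K\le n$. By the identity of Knight (1998),
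$$\ell(v)+2v^TZ=\kappa^{-1}\sum_i\int_0^{\sigma z_i^Tv}\{1(e_i\le u)-1(e_i\le0)\}\,du.$$
For $|v|\le M$, C2 shows that the error density on the range of integration is $s(\tau)^{-1}\{1+O(M/\sqrt{n\omega})\}$. The sum therefore has mean $v^TDv+O(n^{-\delta/4})$. Its terms, including the factor $\kappa^{-1}$, lie in $[0,CM/\sqrt{n\omega}]$. Hence its variance is at most $CM^3/\sqrt{n\omega}\le Cn^{-\delta/4}$.

Bernstein's inequality bounds the probability of a deviation larger than $n^{-\delta/9}$ by $2\exp(-cn^{\delta/36})$. The sum is $Cn$-Lipschitz in $v$. A union bound over the levels and a net of mesh $n^{-2}$ proves (a).

(b) Write $\varepsilon_i=Q(U_i)$, and let $F_n$ be the empirical distribution function of the uniform variables $U_i$. Then $L/n$ is given by (4), with $u$ and $1-u$ replaced by $F_n(u)$ and $1-F_n(u)$.

Fix $0<\nu<\min(1/2,2-b)$. Mason (1983) shows that
$$\sup_{0<u<1}|F_n(u)-u|/\{u(1-u)\}^{1-\nu}=O_P(n^{-\nu}).$$
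For $\tau\le1/2$, C3 and (4) give
$$\int_0^\tau u^{1-\nu}s(u)\,du+\tau\int_\tau^1\{u(1-u)\}^{1-\nu}s(u)\,du\le C\tau^{-\nu}R(\tau).$$
Here we used $u^{1-\nu}\le\tau^{-\nu}(1-u)$ on $[\tau,1/2]$ and $R(\tau)\ge c\tau$. By symmetry, the relative error is $O_P(n^{-\nu\delta})$ uniformly over the levels.

(c) Order the $x_i$ by the values of $U_i$. The reordered vectors are iid and independent of the $U_i$. If $S_m$ denotes their partial sums, the slope block equals $(n\omega)^{-1/2}\{\tau S_n-S_{nF_n(\tau)}\}$.

By Einmahl (1989), partial sums of centred iid vectors with a finite moment of order $m_0>3$ can be coupled to a Brownian motion $B$ of the same covariance, with maximal error $o(n^{1/m_0})$ almost surely. Take $m_0>4/\delta$ and $B$ independent of the $U_i$. With probability tending to one, at all levels,
$$|nF_n(\tau)-n\tau|\le C\sqrt{n\omega\log n},\qquad |B(nF_n(\tau))-B(n\tau)|\le C(n\omega)^{1/4}\log n.$$
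The slope block is therefore $(n\omega)^{-1/2}\{\tau B(n)-B(n\tau)\}+O(n^{-\delta/5})$. In logit time, this normalized bridge has the law of $W$. ∎

### A.3 Selection at one level

For $S\supset A$, let $v^S$ minimize $\mathcal Q$ over vectors whose slopes vanish outside $S$. Put
$$\zeta=Z_N-\Sigma_{NA}\Sigma_{AA}^{-1}Z_A,\qquad \Gamma=\Sigma_{NN}-\Sigma_{NA}\Sigma_{AA}^{-1}\Sigma_{AN}.$$
For $J\subset N$, the gain from adding $J$ is
$$G(J)=\mathcal Q(v^A)-\mathcal Q(v^{A\cup J})=\zeta_J^T\Gamma_{JJ}^{-1}\zeta_J.$$
Fix $j_0\in N$, and set $\xi=\zeta_{j_0}/\sqrt{\Gamma_{j_0j_0}}$ and $\zeta^\perp=\zeta-\Gamma_{\cdot j_0}\zeta_{j_0}/\Gamma_{j_0j_0}$. Let $\hat v$ represent the selected fit. In the next lemma, $o(1)$ is uniform over the levels.

**Lemma 2** *On the event of Lemma 1, for large $n$, the following hold at all levels.*

*(a) $\hat S_k=A\cup J$ for some $J\subset N$, and $G(J)\ge|J|h-o(1)$.*

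*(b) $|\hat v-v^A|\le C\,G(N)^{1/2}1(J\ne\emptyset)+o(1)$.*

*(c) For fixed $\epsilon>0$, the inequality $G(N)\ge qh+\epsilon$ implies $J\neq\emptyset$.*

*(d) There is $B_0$, depending only on $\Sigma$ and $A$, such that $\xi^2\ge h+B_0$ and $|\zeta^\perp|\le2$ imply $J\ne\emptyset$.*

*Proof.* By convexity and Lemma 1(a), $\ell(v)\ge cM|v|$ for $|v|\ge M$. Thus the minimum of $\ell$ over a model $S\supset A$ is $\mathcal Q(v^S)+o(1)$, and $\min\ell\ge-C\log n$. The unpenalized fit is $\tilde v=D^{-1}Z+o(1)$.

Put $\lambda=\mu\kappa\sigma$. After division by $\kappa$ and removal of a constant, (1) becomes
$$\ell(v)+\mu\sum_{j\in N}|v_j|/\tilde v_j^2+\mu\sigma\sum_{j\in A}|\beta_j+\sigma v_j|/\tilde\beta_j^2. \tag{6}$$
The last term is $C\mu\sigma^2$-Lipschitz in $v$.

*A candidate with support $A$.* Take $\mu=n^{\delta/2}$. Comparison with $v=0$ shows that a minimizer $v^\circ$ of (6) satisfies $\ell(v^\circ)\le Cn^{-\delta/2}|v^\circ|$, so $|v^\circ|\le C\sqrt{\log n}$.

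The convex function $\ell$ oscillates by $O(M^2)$ on the ball of radius $M$. It is therefore $CM$-Lipschitz on the ball of radius $M/2$. The penalty coefficients on $N$ are at least $cn^{\delta/2}/\log n$, which is larger. Hence $v_N^\circ=0$. This candidate has support $A$, and comparison with $v^A$ gives $\ell(v^\circ)=\mathcal Q(v^A)+o(1)$.

*No relevant variable is lost.* Up to a constant, criterion (2) is
$$\mathrm{IC}(v)=n\log\{1+\hat r\ell(v)/n\}+P\,\mathrm{df}(v),\qquad \hat r=n\kappa/L=r\{1+O(n^{-\eta})\},$$
where df counts the nonzero slopes. A fit that omits a member of $A$ has $|v|\ge c/\sigma\ge M$, and hence $\ell(v)\ge c/\sigma$. By (5) and $n\omega\ge n^\delta$, its criterion is at least $cn^{\delta/2}/\omega$. On the other hand, $\mathrm{IC}(v^\circ)\le Cn^{\delta/4}/\omega$. So $\hat S_k\supset A$, and consequently $\ell(\hat v)\le\ell(v^\circ)$.

*Comparing candidates.* Since $r/n\le Cn^{-\delta}$,
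$$\mathrm{IC}(v)/r=\ell(v)+h\,\mathrm{df}(v)+o(1)\qquad\text{whenever }|\ell(v)|\le C\log n. \tag{7}$$
Comparing $\hat v$ with $v^\circ$ in (7) proves (a). Part (b) follows from $\mathcal Q(\hat v)\le\mathcal Q(v^A)+o(1)$ and the strong convexity of $\mathcal Q$. Every fit with support $A$ has $\ell\ge\mathcal Q(v^A)-o(1)$, so the candidate with $\lambda=0$ proves (c).

*Proof of (d).* Let $v^*=v^{A\cup\{j_0\}}$ and $N'=N\setminus\{j_0\}$. The gradient of $\mathcal Q$ at $v^*$ vanishes off $N'$ and equals $-2\zeta^\perp$ on $N'$. Also $\tilde v_N=v_N^*+\Gamma^{-1}\zeta^\perp+o(1)$. Hence $|\tilde v_j|\le C$ on $N'$, and $\tilde v_{j_0}^2\ge cB_0$ when $B_0$ is large.

On the ball of radius 2 about $v^*$, the oscillation of $\ell$ is bounded by a constant. So $\ell$ is $C_1$-Lipschitz on the unit ball about $v^*$, where $C_1$ depends only on $\Sigma$. Choose a constant $\mu$, not depending on $B_0$, with $\mu/\tilde v_j^2>\max(C_1,4)$ on $N'$. On that unit ball, the value of (6) at $v$ exceeds its value at $v^*$ by at least
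$$c|v-v^*|^2-(C\mu/B_0)|v-v^*|-o(1).$$
For large $B_0$, convexity puts every minimizer $v$ within any prescribed small distance of $v^*$. The choice of $\mu$ then forces $v_{N'}=0$. If also $B_0\ge2$, we obtain
$$\ell(v)\le\mathcal Q(v^*)+1=\mathcal Q(v^A)-\xi^2+1\le\mathcal Q(v^A)-h-1.$$
This candidate has at most one extra variable. By (7), it beats every candidate with support $A$. ∎

### A.4 Proof of Theorem 1

The first assertion is Lemma 2(a). Let $\xi(t)$, $\zeta^\perp(t)$ and $G(J,t)$ be formed from $W(t)$ in place of the slope block of $Z$. By Lemma 1, at $t=t_k$ they differ from their sample versions by $o(1)$, uniformly in $k$.

*Step 1: reduction to a separated set of levels.* Put $g_k=1+h_k$. Visit the levels in increasing order of $g_k$. Keep level $k$ unless an already kept level $l$ has $|t_k-t_l|\le1/g_l$, and in that case attach $k$ to $l$. A kept level is attached to itself.

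Let $\mathcal K$ be the set of kept levels. Distinct kept levels satisfy $|t_k-t_l|>1/\min(g_k,g_l)$. So the intervals $I_l=\{t:|t-t_l|\le1/(2g_l)\}$, $l\in\mathcal K$, are disjoint. We claim that
$$\mathcal I_n\asymp\mathcal E_n:=\sum_{l\in\mathcal K}g_l^{-1/2}e^{-g_l/2}. \tag{8}$$

The function $\psi(u)=u^{1/2}e^{-u/2}$ decreases on $[1,\infty)$. On $I_l$ we have $H_n\le g_l+1/2$, which gives $\mathcal I_n\ge c\mathcal E_n$. If $k$ is attached to $l$, then
$$g_k(1+|t-t_k|)\ge g_l(1+|t-t_l|)-1.$$
Hence $\psi(H_n(t))\le e^{1/2}\sum_{l\in\mathcal K}\psi\{g_l(1+|t-t_l|)\}$. Integration gives the other half of (8).

*Step 2: the upper bound.* Suppose that a level attached to $l$ selects a nonempty $J\subset N$, and let $m=|J|$. By Lemma 2(a),
$$\sup_{|t-t_l|\le1/g_l}G(J,t)\ge m(g_l-2).$$
The process $G(J,\cdot)$ is the squared norm of a standard $m$-dimensional Ornstein–Uhlenbeck process. That process has the law of $e^{-t/2}B(e^t)$, with $B$ a standard Brownian motion. By stationarity and Lévy's maximal inequality, the displayed event has probability at most
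$$2\Pr\{\chi^2_m\ge m(g_l-2)e^{-2/g_l}\}\le Cg_l^{-1/2}e^{-g_l/2}.$$
Summing over $J$ and $l$ and using (8) proves the upper bound.

*Step 3: the lower bound.* For $k\in\mathcal K$, put
$$y_k=\sqrt{g_k+B_0},\qquad E_k=\{\xi(t_k)>y_k,\ |\zeta^\perp(t_k)|\le1\}.$$
By Lemma 2(d), on the event of Lemma 1, each $E_k$ forces a false selection. The variables $\xi(t_k)$ and $\zeta^\perp(t_k)$ are independent, so $\Pr(E_k)\asymp\bar\Phi(y_k)$, where $\bar\Phi=1-\Phi$. Thus $X=\sum_{k\in\mathcal K}1(E_k)$ has $EX\asymp\mathcal E_n$.

Let $k\neq l$ be kept levels with $g_k\le g_l$ and $\Delta=|t_k-t_l|\le1$. The sum $\xi(t_k)+\xi(t_l)$ has variance $2(1+e^{-\Delta/2})$, and
$$\frac{(y_k+y_l)^2}{2(1+e^{-\Delta/2})}\ge y_k^2+c\Delta g_l.$$
Since $\bar\Phi(y)e^{y^2/2}$ decreases, it follows that
$$\Pr(E_k\cap E_l)\le\bar\Phi(y_k)e^{-c\Delta g_l}.$$
Now $\Delta>1/g_k$, and $|t-t_k|\le3\Delta/2$ on $I_l$. Therefore
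$$e^{-c\Delta g_l}=\int_{I_l}g_le^{-c\Delta g_l}\,dt\le\frac C\Delta\int_{I_l}e^{-c\Delta g_k/2}\,dt\le Cg_k\int_{I_l}e^{-cg_k|t-t_k|/3}\,dt.$$
The intervals $I_l$ are disjoint, so the sum of these quantities over $l$ is bounded by a constant.

Let $X_m$ be the part of $X$ coming from levels with $t_k\in[m,m+1)$. We have shown that $EX_m^2\le C\,EX_m$. By the Markov property and Mehler's formula, square-integrable functionals of $W$ separated by a time gap $\Delta$ have correlation at most $e^{-\Delta/2}$. Hence
$$\mathrm{Var}\,X\le C\sum_mEX_m^2\le C\,EX,\qquad \Pr(X\ge1)\ge\frac{(EX)^2}{EX^2}\ge\frac{EX}{C+EX}.$$
Together with (8), this proves the lower bound. ∎

### A.5 Proofs of Theorems 2–4

Apply Karamata's theorem to (4). As $\tau\downarrow0$, it gives
$$r(\tau)\sim\frac{\gamma_0(1-\gamma_0)}{2\tau}\quad(0<\gamma_0<1),\qquad r(\tau)\sim\frac{s(\tau)}{2E\{\varepsilon-Q(\tau)\}_+}\quad(\gamma_0\le0). \tag{9}$$
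In the second case the denominator is slowly varying and $\tau r(\tau)\to0$. Thus $r$ is regularly varying at 0 with exponent $-a_0$. The upper tail is analogous. These formulas give the entries of Table 1.

*Proof of Theorem 2.* Suppose first that $\theta_n$ is bounded. Then $K$ is at most a power of $\log n$. Since $|Q(\tau)|\le C/\{\tau(1-\tau)\}$, C4 holds.

Put $k_*=\min(k,K+1-k)$ and $a=\min(a_0,a_1)>0$. Potter's bounds give $h_k\ge ck_*^{a/2}/\theta_n$. Hence
$$\mathcal I_n\le C\sum_{k=1}^Ke^{-h_k/2}\le C\sum_{k\ge1}\exp(-ck^{a/2}/\theta_n), \tag{10}$$
which tends to zero if $\theta_n\to0$. If instead $\theta_n$ is also bounded away from zero, one of the extreme levels has bounded $h_k$. Then $\mathcal I_n$ is bounded away from zero, and selection is inconsistent.

Next suppose $\theta_n\to\infty$. Passing to subsequences and using symmetry, assume $r(\tau_1)/\log n\to\infty$. Let $\tau^*$ be the smallest level that is at least $n^{-1/4}$. Either $\tau^*=\tau_1$ or $\tau^*\le2n^{-1/4}$, so $\tau^*\to0$ and $r(\tau^*)/\log n\to\infty$.

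Fix $m$. For large $n$, the points $\tau^*,2\tau^*,\dots,2^m\tau^*$ are levels, satisfy C4, and have $h\le1$. Their logits are at least $\log2$ apart. So the integral (3) for these levels alone is at least $cm$. A false selection at one of them is a false selection for the full grid. Theorem 1, followed by $m\to\infty$, proves (b). A subsequence argument completes (a).

For (c), Lemma 2(a) and (c) show that level $k$ is correct if $\xi(t_k)^2<h_k-\epsilon$, and incorrect if $\xi(t_k)^2>h_k+\epsilon$. For fixed $m$, the vector $(\xi(t_k))_{k\le m}$ converges in law to $(T_k/\sqrt k)_{k\le m}$, and $h_k\to c_0k^{a_0}$. The upper end behaves in the same way and is asymptotically independent of the lower end. By Theorem 1 and the bound used in (10), levels with $k_*>m$ cause an error with probability at most
$$C\sum_{k>m}e^{-ck^{a/2}}+o(1).$$
Let $n\to\infty$, then $\epsilon\to0$, then $m\to\infty$. ∎

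*Proof of Theorem 3.* The integral (3) is subadditive when the set of levels is split. If the logits of a group lie in an interval of length $\Lambda$, and $1+h_k\ge g\ge1$ in that group, its contribution is at most $(\Lambda+C)\psi(g)$.

In (a), the bound (5) gives $h_k\ge c'\log n$, and C4 gives $\Lambda\le2\log n$. Hence $\mathcal I_n\to0$. The same bound gives the last row of Table 1.

In (b), formula (9) gives $\limsup\tau(1-\tau)r(\tau)\le1/8$ at both ends. If $c>1/4$, there is $\epsilon>0$ such that $h_k\ge(2+\epsilon)\log\log K$ outside a fixed compact subinterval of $(0,1)$. These levels have $\Lambda\le2\log K$, so their contribution tends to zero. For the remaining levels, $\Lambda$ is bounded and $\min h_k\to\infty$. Thus $\mathcal I_n\to0$.

For $t_2$ errors, $s=(2\omega)^{-3/2}$ and $R=(2\omega)^{1/2}$, so $r=1/(8\omega)$ exactly. If $c\le1/4$, then $h_k\le2\log\log K$. The levels with $\sqrt K\le k\le K/2$ have logit spacing $O(K^{-1/2})$ and span a logit interval of length $\asymp\log K$. On that interval, $H_n\le2\log\log K+2$ for large $K$. Therefore $\mathcal I_n\ge c'\sqrt{\log\log K}\to\infty$. ∎

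*Proof of Theorem 4.* Since $w_k\sigma_k=n^{-1/2}$, the vector $\sqrt n\,\bar w(\hat\beta-\beta)$ is the slope block of $K^{-1}\sum_k\hat v_k$. By Lemmas 1 and 2,
$$|\hat v_k-v_k^A|\le C\,G(N,t_k)^{1/2}\,1\{G(N,t_k)\ge h_k-1\}+o(1).$$
Each $G(N,t_k)$ is $\chi_q^2$. For each of the three penalties, $h_k\to\infty$ uniformly on compact subintervals of $(0,1)$. The average of the right side therefore tends to zero in probability.

The $N$ block of $K^{-1}\sum_kv_k^A$ is zero. Its $A$ block is $\Sigma_{AA}^{-1}K^{-1}\sum_kW_A(t_k)+o_P(1)$. The leading term is Gaussian, with covariance $\Sigma_{AA}^{-1}$ times
$$K^{-2}\sum_{k,l}e^{-|t_k-t_l|/2}\ \to\ \iint\frac{u\wedge u'-uu'}{\sqrt{u(1-u)u'(1-u')}}\,du\,du'=\mathrm{Var}\{\arcsin(2U-1)\}=\frac{\pi^2-8}4,$$
where $U$ is uniform. Finally, $K^{-1}\sum_k|\hat v_k|=O_P(1)$, so weights with uniformly small relative error change the result by $o_P(1)$. ∎

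### A.6 The support of the average

Condition on a design of full rank. A basic solution of (1) sets some slopes to zero. It determines the other coefficients by interpolating observations whose design submatrix is nonsingular. Thus each nonzero $\hat\beta_{kj}$ equals one of finitely many linear forms in $Y$. Each of these forms takes the value 1 at $Y=(x_{1j},\dots,x_{nj})^T$.

A combination of such forms with fixed positive coefficients is therefore not identically zero. Since $Y$ has a conditional density, the combination vanishes with probability zero. Only finitely many combinations can occur, so the support of $\hat\beta$ is almost surely $\bigcup_k\hat S_k$. ∎
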